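\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title[Unique Minimizers and Affine Minorants]{Unique Minimizers and Affine Minorants in Locally Convex Vector Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Strict convexity rules out multiple minimizers, and a theorem of Ruf and Schmidt reverses this implication. For a function $f$ on a locally convex space, subject to a compactness and a growth condition, uniqueness of minimizers for all linear perturbations of $f$ is equivalent to essential strict convexity of $f^{**}$ together with $f = f^{**}$ on $\dom(\partial f^{**})$. The original proof represents $f^{**}$ by Radon measures. We replace it by one elementary estimate for affine minorants, which needs only the finite intersection property of compact sets. The same estimate leads to $f = f^{**}$ on the whole space as soon as one of the perturbed problems has a solution.
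\end{abstract}

\maketitle

\section{Introduction}

To solve the tilted problem
\begin{equation} \label{eq:tilted}
	\min_{x \in X} f(x) - \langle x', x \rangle
\end{equation}
is to raise an affine function of slope $x'$ until it touches $f$. If $f$ is strictly convex, there is at most one point of contact. Ruf and Schmidt \cite[Thm.~1]{RS} found a converse that is valid in every locally convex Hausdorff space. Under a compactness and a growth condition, uniqueness in \eqref{eq:tilted} for all $x'$ forces $f^{**}$ to be essentially strictly convex and to equal $f$ wherever $f^{**}$ has a subgradient. The purpose of this note is a short proof of their theorem in its full generality.

The difficulty is to show that an affine minorant which touches $f$ only at $\bar x$ cannot touch $f^{**}$ at another point $y$. In \cite{RS}, such a point $y$ is written as the barycenter of a Radon measure carried by the minimizers. This takes a compactness theorem for nets of measures on a non-metrizable space, a lower semi-continuity result for integral functionals, and the identification of a Pettis integral in the limit. We instead rotate the minorant slightly about a hyperplane separating $\bar x$ from $y$. It rises at $y$, and a one-line estimate shows that it stays below $f$, hence below $f^{**}$. The proof uses no measures, nets, convex hull formulas or differentiability theory. From functional analysis it needs only that $X'$ separates points.

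The closest predecessor of \cite{RS} is due to Volle and Hiriart-Urruty \cite{VH}, who treat reflexive Banach spaces by means of a relaxation theorem and the G\^ateaux differentiability of $f^*$; see also \cite{VHZ}. Related convexity criteria were obtained by Saint Raymond \cite{SR} in Banach spaces and by Correa, Hantoute and P\'erez-Aros \cite{CHP} for epi-pointed functions on locally convex spaces. The minimizers of $f^{**}$ are described in terms of $f$ in \cite{BH} for finite dimensions, in \cite{CH} through an enlarged subdifferential, and in \cite[Thm.~1.4]{BP} for compact convex domains, again with barycenters. Our proof relies on none of these results, but its ingredients are classical in spirit. Read dually, Lemma~\ref{lem:rotation} is an instance of the link between well-posed minimization and differentiability of the conjugate, cf.\ Asplund and Rockafellar \cite{AR}. The device in its proof, absorbing a constant into a multiple of a function that is bounded away from zero, is familiar from Korovkin's theorem \cite{Ko}. What we contribute is the observation that this device alone proves the theorem of Ruf and Schmidt. Afterwards we use it to extend the global identity $f = f^{**}$, noted in \cite{RS} for Banach spaces, to locally convex spaces.

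\medskip

\textit{Remark on notation:}
$X$ is a real locally convex Hausdorff space with dual $X'$, and $f \colon X \to (-\infty, \infty]$. Affine functions on $X$ are understood to be continuous. We put
$$
f^*(x') = \sup_{x \in X} \big( \langle x', x \rangle - f(x) \big),
\qquad
f^{**}(x) = \sup_{x' \in X'} \big( \langle x', x \rangle - f^*(x') \big).
$$
For a function $h$, the set $\dom(h)$ consists of the points where $h$ is finite, and $\dom(\partial h)$ of those among them where $h$ has a subgradient for the pairing of $X$ and $X'$. As in \cite{Ro, RS}, a proper convex function $h$ is called essentially strictly convex if its restriction to every convex subset of $\dom(\partial h)$ is strictly convex.

For $x' \in \dom(f^*)$, the largest affine minorant of $f$ with linear part $x'$ is
$$
a_{x'} = x' - f^*(x').
$$
Thus $f - a_{x'}$ has infimum $0$, and its zeros form $\Argmin(f - x')$. By definition, $f^{**}$ is the supremum of the affine minorants of $f$. So it is convex, lies below $f$, and has the same affine minorants as $f$. If $f^{**}$ is proper, this gives the usual Fenchel--Young equivalences
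\begin{equation} \label{eq:FY}
	x' \in \partial f^{**}(x)
	\iff f^{**}(x) = \langle x', x \rangle - f^*(x')
	\iff x \in \partial f^*(x').
\end{equation}

\section{Rotation of Affine Minorants}

We need a single auxiliary result. It says that $a_{x'}$ remains a minorant under a small affine perturbation that lowers it at the points of contact.

\begin{lemma} \label{lem:rotation}
	Let $x' \in \dom(f^*)$ be such that $f - x'$ has compact sublevel sets and $\dom(f^*) - x'$ is absorbent. If an affine function $\ell$ is negative on $\Argmin(f - x')$, then
	$$
	a_{x'} + \e \ell \le f \quad \text{for some } \e > 0.
	$$
\end{lemma}

\begin{proof}
	Let $g = f - a_{x'} \ge 0$. After multiplying $\ell$ by a positive number, we may assume that its linear part lies in $\dom(f^*) - x'$. This means that $\ell \le g + C$ for some constant $C \ge 0$. As $\delta \downarrow 0$, the compact sets $\{ \ell \ge 0 \} \cap \{ g \le \delta \}$ decrease and have empty intersection, so one of them is empty. For this $\delta > 0$,
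	$$
	\ell \le g + C \le (1 + C/\delta) \, g \quad \text{on } \{ \ell \ge 0 \}.
	$$
	Elsewhere $\ell < 0 \le g$. Hence $\e = (1 + C/\delta)^{-1}$ will do.
\end{proof}

\section{The Main Theorem}

We can now prove \cite[Thm.~1]{RS}.

\begin{theorem}[Ruf--Schmidt] \label{thm:main}
	Let $f \colon X \to (-\infty, \infty]$ have a proper biconjugate. Whenever $x' \in \dom(\partial f^*)$, assume that the sublevel sets of $f - x'$ are compact and that some balanced absorbent set is contained in $\dom(f^*) - x'$. Then these two statements are equivalent:
	\begin{enumerate}[label = (\roman*)]
		\item \label{it:unique} No function $f - x'$ with $x' \in X'$ has more than one minimizer.
		\item \label{it:strict} $f = f^{**}$ on $\dom(\partial f^{**})$, and $f^{**}$ is essentially strictly convex.
	\end{enumerate}
\end{theorem}

\textit{Remark:} Properness of $f^{**}$ is left implicit in \cite{RS}. It excludes only $f \equiv \infty$ and functions without an affine minorant, such as $-x^2$ on $\R$. For these, the other hypotheses are void, no problem \eqref{eq:tilted} has a finite minimum, and \ref{it:strict} fails by definition.

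\begin{proof}
	\ref{it:unique} $\implies$ \ref{it:strict}: Let $x \in \dom(\partial f^{**})$, pick $x' \in \partial f^{**}(x)$ and write $a = a_{x'}$. By \eqref{eq:FY}, we have $f^{**}(x) = a(x)$ and $x' \in \dom(\partial f^*)$. So $f - x'$ has compact sublevel sets and therefore a minimizer $\bar x$, which is unique by \ref{it:unique}.

	Given $y \ne \bar x$, choose an affine function $\ell$ with $\ell(\bar x) < 0 < \ell(y)$; this is possible because $X'$ separates points. By Lemma~\ref{lem:rotation}, some $a + \e \ell$ with $\e > 0$ lies below $f$, hence below $f^{**}$. Thus
	\begin{equation} \label{eq:strict}
		f^{**}(y) > a(y) \quad \forall \, y \ne \bar x.
	\end{equation}
	It follows that $x = \bar x$, and so $f(x) = a(x) = f^{**}(x)$. Moreover, if $x = \lambda y_1 + (1 - \lambda) y_0$ with $y_0 \ne y_1$ and $0 < \lambda < 1$, then \eqref{eq:strict} gives
	$$
	f^{**}(x) = \lambda a(y_1) + (1 - \lambda) a(y_0) < \lambda f^{**}(y_1) + (1 - \lambda) f^{**}(y_0).
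	$$
	As $x \in \dom(\partial f^{**})$ was arbitrary, \ref{it:strict} holds.

	\ref{it:strict} $\implies$ \ref{it:unique}: Let $x_0$ and $x_1$ minimize $f - x'$. Then $x' \in \dom(f^*)$ and $a_{x'} \le f^{**} \le f$, with equality at $x_0$ and $x_1$. By convexity, $f^{**} = a_{x'}$ on $[x_0, x_1]$. So $f^{**}$ is affine on this segment, which lies in $\dom(\partial f^{**})$ by \eqref{eq:FY}. Hence $x_0 = x_1$.
\end{proof}

The proof of the main theorem is complete. We close with a supplement. For Banach spaces, Ruf and Schmidt pass from \ref{it:strict} to $f = f^{**}$ by the Br{\o}ndsted--Rockafellar theorem \cite{BR}, which fails in general locally convex spaces. Lemma~\ref{lem:rotation} allows us to make do with the finite-dimensional form of the underlying idea, penalization by a norm.

\begin{theorem} \label{thm:global}
	In the setting of Theorem~\ref{thm:main}, suppose that \ref{it:unique} holds and $\dom(\partial f^*) \ne \emptyset$. Then $f = f^{**}$ on $X$. In particular, $f$ itself is essentially strictly convex.
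\end{theorem}

\textit{Remark:} If $\bar x$ minimizes $f - x'$, then $f^{**}(\bar x) = a_{x'}(\bar x)$, so $x' \in \dom(\partial f^*)$ by \eqref{eq:FY}. The additional hypothesis therefore just says that one of the problems \eqref{eq:tilted} is solvable. In a Banach space it is automatic by \cite{BR}, where it is shown that every proper, convex, lower semi-continuous function on such a space has a subgradient somewhere.

\begin{proof}
	Subtracting $a_{x_0'}$ for some $x_0' \in \dom(\partial f^*)$, we may assume that $\inf f = 0$ and that $f$ has compact sublevel sets. Fix $x$ with $r = f^{**}(x) < \infty$. We must show that $x$ belongs to $K = \{ f \le r \}$. Being compact, $K$ is weakly compact and hence weakly closed. It is thus enough to find, for any finite-dimensional subspace $E \subset X'$ with a norm $|\cdot|$ and any $\eta > 0$, a point $\bar x \in K$ with
	\begin{equation} \label{eq:approx}
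		\langle u', x - \bar x \rangle \le 2 \eta |u'| \quad \forall \, u' \in E.
	\end{equation}
	The function
	$$
	\varphi(y') = \langle y', x \rangle - f^*(y') = \inf_{y \in X} \big( f(y) + \langle y', x - y \rangle \big)
	$$
	is upper semi-continuous on $E$, with $\varphi \le r$ and $\varphi(0) = 0$. So $\varphi - \eta |\cdot|$ attains its maximum over $E$ at some $x' \in \dom(f^*)$.

	We first show that $f - x'$ has a minimizer in $K$. For $0 < t < 1$, the function $f - t x'$ is lower semi-continuous and bounded below by $(1 - t) f - t f^*(x')$. It therefore has compact sublevel sets and a minimizer $y_t$. With $s_t = \langle x', x - y_t \rangle$, the maximality of $x'$ yields
	$$
	f(y_t) + t s_t = \varphi(t x') \le \varphi(x') \le f(y_t) + s_t.
	$$
	Hence $s_t \ge 0$ and $f(y_t) \le \varphi(x') \le r$. Let $\bar x \in K$ be a cluster point of $y_t$ as $t \uparrow 1$. Lower semi-continuity gives $f(\bar x) + \langle x', x - \bar x \rangle \le \varphi(x')$, so $\bar x$ minimizes $f - x'$. In particular $x' \in \dom(\partial f^*)$, and by \ref{it:unique} there is no other minimizer.

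	Now let $u' \in E \setminus \{0\}$ and apply Lemma~\ref{lem:rotation} to $\ell(y) = \langle u', y - \bar x \rangle - \eta |u'|$. The resulting minorant $a_{x'} + \e \ell$ has linear part $x' + \e u'$, so it lies below $a_{x' + \e u'}$. Evaluating at $x$ and using maximality again, we get
	$$
	\varphi(x') + \e \ell(x) \le \varphi(x' + \e u') \le \varphi(x') + \e \eta |u'|.
	$$
	Thus $\ell(x) \le \eta |u'|$, which is \eqref{eq:approx}.
\end{proof}

\end{document}
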